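# The Price of Monotonic Improvement for Implicit Trust Regions in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The iTRPO algorithm adds a trust region to behavior regularized value iteration, with the aim of improving the return at every step. We study when the true, unregularized return actually improves. We consider exact updates in finite MDPs with rewards in $[0,1]$ and discount $\gamma\ge 1/2$, started from the behavior policy and its Q-function. Let $H=1/(1-\gamma)$, let $\tau<1$ be the shaping coefficient, and let $\lambda>0$ be the weight of the behavior penalty. Some $\lambda$ makes iTRPO monotone on every MDP if and only if $\tau\ge\sqrt\gamma$. In that case the critical $\lambda$ has order $H/\log\frac{e(1-\gamma)}{1-\tau}$. For fixed $\lambda\le H/200$, we also construct a ten-state MDP on which every monotone, convergent run needs $e^{\Omega(H/\lambda)}$ iterations to reach accuracy $H/10$. This holds for every schedule of state-independent trust region weights, even with an exact critic.

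## Introduction

Offline reinforcement learning (RL) learns from data collected in advance by a behavior policy. Value estimates are unreliable away from these data, so methods such as BRAC (Wu, Tucker, and Nachum 2019) penalize divergence from the behavior policy. The penalty only stabilizes learning. The learned policy is still judged by its unregularized return.

Zhang and Tan (2024) argue that this penalty does not make successive policies improve. They propose iTRPO, a reward shaping that also penalizes divergence from the previous policy. Their Corollary 1 motivates the two penalties, and their Theorem 2 bounds the regularized suboptimality of the iterates. Neither result shows that the return increases. Their Corollary 1 uses the true advantage of the current policy, whereas the algorithm follows a critic that is both regularized and out of date.

We show how far their guarantees can be strengthened toward monotonic improvement. In the exact, warm-started setting of the abstract, we obtain three results.

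1. **A threshold.** If $\tau<\sqrt\gamma$, no amount of regularization guarantees monotonicity. If $\tau\ge\sqrt\gamma$, we find the required amount up to a universal factor.
2. **The size of the failure.** In a range of coefficients where the trust region is strong but the behavior penalty is too weak, we give matching upper and lower bounds on the return lost during a run.
3. **A lower bound for all schedules.** With the behavior penalty fixed, a run that is both monotone and convergent can be forced to take exponentially many iterations in $H/\lambda$. Adapting the trust region to the MDP or evaluating each policy exactly does not help.

## Background

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $r\in[0,1]$ and $\gamma\in[1/2,1)$. Actions outside the support of the behavior policy $\pi_\beta$ are never played, so we delete them. We write
$$\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a),\qquad Pf(s,a)=\sum_{s'}P(s'|s,a)f(s'),\qquad P_\pi f=\langle\pi,Pf\rangle .$$
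The true values of $\pi$ are $V^\pi$ and $Q^\pi$. Subtracting $\lambda D_{\rm KL}[\pi\|\pi_\beta]$ from each reward gives the regularized value $V^\pi_\lambda$, with maximum $V^*_\lambda$ and maximizer $\pi^*_\lambda$.

### The Implicit Trust Region

Let $\alpha>0$, $\tau\in[0,1)$ and $\lambda=\alpha(1-\tau)$. By Theorem 1 of Zhang and Tan (2024), iTRPO is the iteration
$$
\begin{cases}
\pi_{k+1}=\arg\max_\pi\ \langle\pi,Q'_k\rangle-\tau\alpha D_{\rm KL}[\pi\|\pi_k]-\lambda D_{\rm KL}[\pi\|\pi_\beta],\\
Q'_{k+1}=r+\gamma PV_k,
\end{cases}\tag{1}
$$
where $V_k$ is the maximum attained in the first line. Explicitly,
$$\pi_{k+1}=\pi_k^{\tau}\,\pi_\beta^{1-\tau}\exp\big((Q'_k-V_k)/\alpha\big).\tag{2}$$
The case $\tau=0$ is BRAC.

We always use the warm start $\pi_0=\pi_\beta$, $Q'_0=Q^{\pi_\beta}$, and we put $V_{-1}=V^{\pi_\beta}$. Some condition on the start is needed. With $Q'_0=0$ we would have $\pi_1=\pi_\beta$ and $\pi_2\propto\pi_\beta e^{r/\alpha}$, a myopic step that can be harmful for any coefficients.

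The results are expressed through
$$H=\frac1{1-\gamma},\qquad L=\frac H\lambda,\qquad N=\frac{1-\gamma}{1-\tau}.$$
A large $L$ means a weak behavior penalty. A large $N$ means that the memory $1/(1-\tau)$ of the trust region spans many horizons. Note that $\alpha=H^2N/L$.

### Monotonic Improvement

**Definition 1.** *The return lost by a run is*
$$\mathrm{Drop}=\max_s\sum_{k\ge0}\big(V^{\pi_k}(s)-V^{\pi_{k+1}}(s)\big)_+ .$$
*The run is* monotone *if $\mathrm{Drop}=0$, and* convergent *if $\pi_k\to\pi^*_\lambda$.*

Our main lower bound covers a larger class of algorithms.

**Definition 2.** *A* scheduled run *keeps $\lambda$ fixed. At iteration $k$ it performs Eq. (1) with a scalar $\tau_k\in[0,1)$ and $\alpha_k=\lambda/(1-\tau_k)$. It then applies*
$$Q'\mapsto r+\gamma P\big(\langle\pi_{k+1},Q'\rangle-\lambda D_{\rm KL}[\pi_{k+1}\|\pi_\beta]\big)$$
*a further $m_k-1$ times, where $1\le m_k\le\infty$. Its* progress *is $t_k=\big(1-\prod_{j<k}\tau_j\big)/\lambda$, with $t_k=0$ for $k\le0$.*

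Thus iTRPO has $\tau_k\equiv\tau$ and $m_k\equiv1$, while $m_k=\infty$ gives an exact regularized critic. On a one-step problem $\pi_k\propto\pi_\beta e^{t_kr}$, so $t_k$ is the inverse temperature reached after $k$ iterations. Its target is $T=1/\lambda$.

## Method

We first describe a family of MDPs on which the iteration can be tracked explicitly, and then derive the lower bounds.

### Delayed Forks

The MDP $\mathcal G(n,h,w)$ is deterministic, has two actions, and has a uniform behavior policy. Its parameters are an integer $n\ge1$, a gap $0<h\le H/2$, and a margin $0<w\le\gamma^{-n}H/2$. Define
$$\phi(t)=\log\cosh(ht/2),\qquad p=\phi'(T)+w,\qquad q=\gamma^n(h/2+p)\le H .$$
An action *exits with value $v$* if it pays $(1-\gamma)v$ and enters an absorbing state that pays the same forever.

- At the *root* $x$, action 0 exits with value $q$. Action 1 reaches the fork after $n$ transitions with zero reward. The two actions coincide at the intermediate states.
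- At the *fork* $z$, action 1 exits with value $h$ and action 0 exits with value $0$.

Let $\sigma(u)=1/(1+e^{-u})$ and
$$U(t)=(1-\lambda t)\phi'(t)+\lambda\phi(t),\qquad\text{so that}\qquad U'(t)=(1-\lambda t)\phi''(t)\ge0\ \text{ on }[0,T].$$

**Lemma 1.** *Consider a scheduled run on $\mathcal G(n,h,w)$ with $m_k\equiv1$ or $n=1$. The log-odds of action 1 under $\pi_k$ are $ht_k$ at the fork and $\xi_k$ at the root, where*
$$\xi_k=\gamma^n\big(\phi(t_k)-pt_k-E_k\big),\qquad V^{\pi_k}(x)=q-\gamma^n\sigma(\xi_k)\big(p-\phi'(t_k)\big).\tag{3}$$
*Here $E_0=0$ and*
$$E_{k+1}\ge\tau_kE_k+I_k,\qquad I_k=\int_{t_k}^{t_{k+1}}\big(U(t)-U(t_{k-n+1})\big)\,dt\ge0.\tag{4}$$
*For iTRPO, $E_k=\phi(t_k)-\phi(t_{k-n})$. Replacing $(t_k,E_k)$ by $(T,0)$ in Eq. (3) describes $\pi^*_\lambda$.*

The proof is in Appendix A.1. The root hears late about improvements at the fork, so its log-odds fall behind by $E_k$. A convergent run must eventually make up this deficit by moving toward action 1. That action has the lower true value, and by then the fork has almost no gains left to offset the loss.

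### Lower Bounds on the Coefficients

**Theorem 1.** *Suppose that either*

1. *$\tau<\sqrt\gamma$, with $\lambda>0$ arbitrary, or*
2. *$\tau\ge\sqrt\gamma$ and $\sinh(L/4)\ge12N$. The latter inequality holds if $L\ge16\log(eN)$.*

*Then iTRPO is not monotone on some $\mathcal G(n,h,w)$. If $\tau>0$, its return from the root strictly decreases at every sufficiently late iteration.*

The proof is in Appendix A.2. For $\gamma=0.99$, the first case excludes every $\tau\le0.994$.

### Lower Bounds for Arbitrary Schedules

**Theorem 2.** *There is a universal $c>0$ with the following property. Take $n=\lfloor H\rfloor$ for runs with $m_k\equiv1$, and $n=1$ for runs with arbitrary $m_k$. Let $K\ge n$ be an integer with $L\ge200\log(eK/n)$. Then there is an MDP, depending only on $(\gamma,\lambda,n,K)$, on which the following hold.*

1. *If $t_K<2/H$, then $\|V^*_\lambda-V^{\pi_k}_\lambda\|_\infty>H/10$ for all $k\le K$.*
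2. *If $t_K\ge2/H$ and the run is convergent, then $\mathrm{Drop}\ge c\lambda n^2/K^2$.*

*The MDP is a disjoint union of two delayed forks, and it has ten states when $n=1$.*

The proof is in Appendix A.3. The MDP is fixed before the schedule. The theorem therefore covers schedules chosen with full knowledge of the MDP, including line searches on the true return. Taking $n=1$ and the largest admissible $K$ gives the following.

**Corollary 1.** *Let $\lambda\le H/200$. On some ten-state MDP, every monotone and convergent scheduled run satisfies $\|V^*_\lambda-V^{\pi_k}_\lambda\|_\infty>H/10$ for all $k\le e^{H/(200\lambda)-1}$.*

By comparison, BRAC is a $\gamma$-contraction and reaches this accuracy in $O(H\log H)$ iterations.

## Theoretical Analysis

We now prove matching guarantees for iTRPO. They rest on a reformulation of Eq. (2). Let $A=Q^{\pi_\beta}-V^{\pi_\beta}$ and $\bar\gamma=\gamma/\tau$, and define
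$$g_k=\alpha\tau^{-k}\log\frac{\pi_{k+1}}{\pi_k},\qquad\delta_k=\tau^{-k}(V_k-V_{k-1}),\qquad y_k=\sum_{i=0}^k\delta_i,\qquad y_{-1}=0 .$$

**Lemma 2.** *For $\tau>0$ and all $k\ge0$, we have $\delta_k\ge0$ and*
$$g_k=A+\bar\gamma Py_{k-1}-y_k.\tag{5}$$

So iTRPO takes steps of size $\tau^k/\alpha$ along a critic with reward $A$ and the inflated discount $\gamma/\tau$. In the $L^2$ norm of the discounted occupancy of $\pi$, the operator $P_\pi$ has norm at most $\gamma^{-1/2}$. The operator $\bar\gamma P_\pi$ is therefore nonexpansive when $\tau\ge\sqrt\gamma$, which explains the threshold.

**Theorem 3.** *Let $\sqrt\gamma\le\tau<1$ and $C_0=4\cdot10^6$. For every MDP and behavior policy, iTRPO satisfies the following.*

1. *If $L\le\log(eN)/C_0$, then $V^{\pi_{k+1}}(s)\ge V^{\pi_k}(s)$ for all $s$ and $k$.*
2. *If $L\le N/C_0$, then $\mathrm{Drop}\le224\,\lambda L^2/N^2$.*

Lemma 2 and Theorem 3 are proved in Appendix A.4. The conditions involve neither the size of the MDP nor any coverage coefficient.

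**Corollary 2.** *For $\tau\in[0,1)$, some $\lambda>0$ makes iTRPO monotone on every MDP if and only if $\tau\ge\sqrt\gamma$. For such $\tau$:*

1. *Monotonicity on every MDP holds if $\lambda\ge C_0H/\log(eN)$, and fails if $\lambda\le H/(16\log(eN))$.*
2. *If $200\log(eN)\le L\le N/C_0$, the worst-case $\mathrm{Drop}$ is $\Theta(\lambda L^2/N^2)=\Theta\big((1-\tau)H^4/\alpha\big)$.*

*Proof.* Only the lower bound in part 2 remains. Take $n=\lfloor H\rfloor$ and $K=\lceil4HN/L\rceil$. Then $1-\tau^K\ge1-e^{-4/L}\ge2/L$, so $t_K\ge2/H$. Also $1\le K/n\le10N/L\le N$. By Lemma 1, iTRPO converges on delayed forks, so Theorem 2 applies. ∎

The proof shows more. In this range, no convergent schedule with $m_k\equiv1$ and $t_K\ge2/H$ improves on the constant schedule by more than a universal factor.

## Related Work

Monotonic improvement bounds go back to Kakade and Langford (2002) and Schulman et al. (2015). With exact evaluation, unregularized policy mirror descent improves the true value (Xiao 2022), and its entropy-regularized version improves the regularized value (Cen et al. 2022). In both cases the monotone quantity is the one being optimized. We instead study the true value along a regularized run.

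Eq. (1) is conservative, or Munchausen, value iteration with a general reference policy (Kozuno, Uchibe, and Doya 2019; Vieillard, Pietquin, and Geist 2020). Zhu, Kitamura, and Matsubara (2021) obtain improvement for such schemes by adding an interpolation step computed from the current policy's advantage. Vaswani et al. (2023) give conditions for improvement in terms of the critic's error.

For one-step critics, Liu, Li, and Wei (2025) show that the value estimates increase under a suitable initialization. They remark that the values of the policies need not. Chen et al. (2026) study convergence in the regularized one-step case. Table 1 compares the closest guarantees.

| | Critic | Algorithm | Monotone quantity |
|---|---|---|---|
| Xiao (2022) | exact | unregularized | true value |
| Cen et al. (2022) | exact | regularized | regularized value |
| Liu, Li, and Wei (2025) | one-step | unregularized | value estimate |
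| Theorem 3 | one-step | regularized | true value |

Table 1: Monotonicity guarantees for KL trust regions.

Our proofs borrow three ideas. Lemma 4(a) is a form of the law of total variance, as used by Azar, Munos, and Kappen (2013). Chains that delay information are standard in lower bounds for value iteration (Scherrer and Lesner 2012). The comparison with the path of regularized optima in Eq. (3) is suggested by Müller and Çaycı (2024), who show that the natural gradient flow follows this path.

## Conclusion

With exact updates and a warm start, an implicit trust region can guarantee monotonic improvement, and the behavior penalty alone cannot. The guarantee requires $\tau\ge\sqrt\gamma$. For a small fixed $\lambda$ it also costs exponentially many iterations in $H/\lambda$, under any convergent schedule. Where monotonicity fails, the loss can be small, as Theorem 3 quantifies. We have not optimized the constants. Function approximation, state-dependent weights and schedules that vary $\lambda$ are outside our results.

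## Appendix A: Proofs

### A.1 Proof of Lemma 1

At absorbing and intermediate states the policy stays uniform. The critic is always exact at absorbing states, and hence on exit actions. Since $t_{k+1}=\tau_kt_k+1/\alpha_k$, Eq. (2) gives
$$\pi_k(\cdot|z)=\tfrac12\exp\big(\pm ht_k/2-\phi(t_k)\big).$$
Its divergence from $\pi_\beta$ is $t_k\phi'(t_k)-\phi(t_k)$. Therefore
$$V^{\pi_k}(z)=\tfrac h2+\phi'(t_k),\qquad V^{\pi_k}_\lambda(z)=\tfrac h2+U(t_k),\qquad V_k(z)=\tfrac h2+u_k,$$
where $u_k=\alpha_k\big(\phi(t_{k+1})-\tau_k\phi(t_k)\big)$. The first identity gives the value formula in Eq. (3). The value $V_k(z)$ equals $V_\lambda^{\pi_{k+1}}(z)$ minus a nonnegative trust region penalty, so $u_k\le U(t_{k+1})$. Put $u_k=0$ for $k<0$.

Write $Q'_k(x,1)=\gamma^n(h/2+c_k)$. If $m_k\equiv1$, then $c_k=u_{k-n}$. If $n=1$, then $c_k$ is either $u_{k-1}$ or $U(t_k)$. In every case $c_k\le U(t_{k-n+1})$.

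Eq. (2) at the root reads $\xi_{k+1}=\tau_k\xi_k+\gamma^n(c_k-p)/\alpha_k$. This gives Eq. (3) with
$$E_{k+1}=\tau_kE_k+(u_k-c_k)/\alpha_k .$$
Using $\alpha_k(t_{k+1}-t_k)=1-\lambda t_k$ and $U'\le\phi''$, we get
$$\frac{u_k-U(t_k)}{\alpha_k}=\int_{t_k}^{t_{k+1}}\big(\phi'(t)-\phi'(t_k)\big)dt\ge\int_{t_k}^{t_{k+1}}\big(U(t)-U(t_k)\big)dt,$$
$$\frac{U(t_k)-c_k}{\alpha_k}\ge(t_{k+1}-t_k)\big(U(t_k)-U(t_{k-n+1})\big).$$
Adding these proves Eq. (4).

For iTRPO, $E_k=\phi(t_k)-\phi(t_{k-n})$ solves the recursion. Finally, $\pi^*_\lambda$ has log-odds $hT$ at the fork. At the root its log-odds are
$$\xi^*=\gamma^n\big(\phi(T)-pT\big)\in[-\log2-wT,\ 0],\tag{6}$$
because $T\phi'(T)-\phi(T)$ is a divergence from the uniform distribution on two actions. ∎

### A.2 Proof of Theorem 1

Take $h=H/2$. By Lemma 1, $\xi_k=\gamma^n(\phi(t_{k-n})-pt_k)$.

If $\tau=0$, take $n=1$ and $w=H/2$. Then $t_1=t_2=T$ and $\xi_2-\xi_1=\gamma\phi(T)>0$. Eq. (3) gives $V^{\pi_2}(x)<V^{\pi_1}(x)$.

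If $\tau>0$, put
$$b_n=(\tau^{-n}-1)\phi'(T),\qquad w=\tfrac12\min\{b_n,\ \gamma^{-n}H\}.$$
Since $t_{k+1}-t_k=\tau^k/\alpha$, we have $\alpha\tau^{-k}(\xi_{k+1}-\xi_k)\to\gamma^n(b_n-w)$. Eq. (3) then gives
$$\alpha\tau^{-k}\big(V^{\pi_{k+1}}(x)-V^{\pi_k}(x)\big)\to\gamma^n\sigma(\xi^*)\Big[\phi''(T)-\big(1-\sigma(\xi^*)\big)\gamma^nw(b_n-w)\Big].$$
As $\xi^*\le0$ and $b_n-w\ge w$, the limit is negative whenever $\gamma^nw^2>2\phi''(T)$.

If $\tau<\sqrt\gamma$, then $\gamma^nw^2\to\infty$ as $n\to\infty$. This proves the first case.

If $\tau\ge\sqrt\gamma$, take $n=\lfloor H\rfloor$, so that $\gamma^n\ge1/4$ and $n\ge H/2$. Then $w=b_n/2\ge\phi'(T)/(4N)$. Since $\phi'(T)^2/\phi''(T)=\sinh^2(L/4)$,
$$\frac{\gamma^nw^2}{\phi''(T)}\ge\frac{\sinh^2(L/4)}{64N^2}\ge\frac{144}{64}>2 .$$
Finally, $N\ge1$ here, so $L\ge16\log(eN)$ implies $\sinh(L/4)\ge((eN)^4-1)/2\ge12N$. ∎

### A.3 Proof of Theorem 2

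Throughout, $\gamma^n\ge1/4$ and $L\ge200$. On a delayed fork, let
$$\Delta_k=\phi'(T)-\phi'(t_k)\in[0,\ he^{-ht_k}].$$

**Step 1: a deficit forces a loss.** Let $0<\zeta\le1$ and $w=\lambda\zeta/2$. We claim that for a convergent run,
$$E_k\ge\zeta\ \text{ and }\ \Delta_k\le\lambda\zeta^2/500\ \text{ for some }k\quad\Longrightarrow\quad\mathrm{Drop}\ge\lambda\zeta^2/700.\tag{7}$$
By Eqs. (3) and (6),
$$\xi^*-\xi_k=\gamma^n\Big(E_k-\int_{t_k}^T(p-\phi'(t))\,dt\Big)\ge\gamma^n\big(\zeta-T(w+\Delta_k)\big)\ge\zeta/9 .$$
Also $\xi^*\in[-1.2,0]$, and $\sigma'\ge1/7$ on $[-1.32,0]$. Hence $\sigma(\xi^*)-\sigma(\xi_k)\ge\zeta/63$, and
$$V^{\pi_k}(x)-V^{\pi^*_\lambda}(x)=\gamma^n\big[w(\sigma(\xi^*)-\sigma(\xi_k))-\Delta_k\sigma(\xi_k)\big]\ge\frac{\lambda\zeta^2}4\Big(\frac1{126}-\frac1{500}\Big)\ge\frac{\lambda\zeta^2}{700}.$$
The return converges to $V^{\pi^*_\lambda}(x)$, which proves Eq. (7).

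**Step 2: the MDP.** Take the disjoint union of $\mathcal G_i=\mathcal G(n,h_i,\lambda\zeta_i/2)$ for $i=1,2$, where
$$h_1=H/2,\quad\zeta_1=\frac n{112K},\qquad h_2=40\lambda,\quad\zeta_2=e^{-10}.$$
Suppose $t_K<2/H$ and $k\le K$. At the fork of $\mathcal G_1$,
$$V^*_\lambda(z)-V_\lambda^{\pi_k}(z)\ge h_1-\lambda\log2-h_1\sigma(1)>H/10 .$$
This proves part 1. For part 2, convergence implies $t_k\uparrow T$. We distinguish two cases.

**Step 3: some $t_k$ lies in $[T/4,3T/4]$.** We use $\mathcal G_1$ and write $h=h_1$. Eq. (4) gives
$$E_k\ge(1-\lambda t_k)\sum_{j<k}I_j\ge\tfrac14\sum_{j<k}I_j .$$
Let $v_j=\min\{ht_j,1\}$. Then $v_0=0$ and $v_k=v_K=1$. On $[0,1/h]$ we have $U'\ge h^2/7$, so
$$I_j\ge\tfrac17\int_{v_j}^{v_{j+1}}(v-v_{j-n+1})\,dv .$$
These integrals vanish for $j\ge\min\{k,K\}$. Over $n$ consecutive indices starting at $i$, they sum to at least $(v_{i+n}-v_i)^2/2$. At most $2K/n$ such groups cover $0,\dots,K-1$, and their increments sum to 1. Cauchy–Schwarz therefore gives
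$$E_k\ge\frac14\cdot\frac1{14}\cdot\frac n{2K}=\zeta_1 .$$
Moreover, $L\ge200\log(eK/n)$ implies
$$\Delta_k/\lambda\le\tfrac L2e^{-L/8}=\tfrac L2e^{-0.115L}e^{-L/100}\le100e^{-23}(n/K)^2\le\zeta_1^2/500 .$$
So Eq. (7) applies with $\zeta_1$.

**Step 4: $t_{k-1}<T/4$ and $t_k>3T/4$ for some $k$.** We use $\mathcal G_2$. Since $U'\ge\phi''/2$ on $[0,T/2]$,
$$E_k\ge I_{k-1}\ge\tfrac T4\big(U(T/2)-U(T/4)\big)\ge\tfrac T8\big(\phi'(T/2)-\phi'(T/4)\big)=5\big(\sigma(-10)-\sigma(-20)\big)\ge\zeta_2 .$$
Also $\Delta_k/\lambda\le40e^{-30}\le\zeta_2^2/500$. So Eq. (7) applies with $\zeta_2$.

In both cases part 2 holds with $c=e^{-20}/700$. ∎

### A.4 Proofs of Lemma 2 and Theorem 3

Dividing all rewards, values and penalty weights by $\alpha$ leaves the policies unchanged. We work in these units until the last line of the proof. Rewards now lie in $[0,R]$ with $R=1/\alpha$, and $g_k=\tau^{-k}\log(\pi_{k+1}/\pi_k)$. The numbers $L$ and $N$ keep their original values.

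**Proof of Lemma 2.** Eq. (2) reads
$$\tau^kg_k=r-(1-\tau)\log(\pi_k/\pi_\beta)+\gamma PV_{k-1}-V_k .$$
Hence $g_0=A-\delta_0$. Subtracting consecutive equations gives $g_k=g_{k-1}+\bar\gamma P\delta_{k-1}-\delta_k$, and summing gives Eq. (5). Averaging under $\pi_k$ yields
$$\delta_0=-\langle\pi_0,g_0\rangle,\qquad\delta_k=\langle\pi_k,g_{k-1}-g_k\rangle+\bar\gamma P_{\pi_k}\delta_{k-1}.\tag{8}$$
Nonnegativity of the KL divergence gives $\langle\pi_k,g_k\rangle\le0\le\langle\pi_{k+1},g_k\rangle$. So $\delta_k\ge0$ by induction. ∎

From now on assume $\tau\ge\sqrt\gamma$ and $L\le N/C_0$. This covers both parts of Theorem 3, since $\log(eN)\le N$. Put $\kappa=4HR$ and $\theta=\gamma/\tau^2=\bar\gamma^2/\gamma$. Then
$$H\kappa=4L/N\le10^{-6},\qquad\kappa=4L(1-\tau),\qquad\theta\le1,\qquad1-\bar\gamma\ge1/(2H).$$

#### A.4.1 Pointwise bounds

**Lemma 3.** *For all $k\ge0$,*
$$|g_k|\le\kappa,\qquad y_k\le\kappa,\qquad\delta_k\le4\kappa^2,\qquad(I-\gamma P_{\pi_k})^{-1}\langle\pi_k,g_k^2\rangle\le2\kappa^2,$$
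$$\tfrac13\tau^k\langle\pi_k,g_k^2\rangle\le-\langle\pi_k,g_k\rangle\le\tau^k\langle\pi_k,g_k^2\rangle,\qquad0\le\langle\pi_{k+1},g_k\rangle\le\tau^k\langle\pi_{k+1},g_k^2\rangle.\tag{9}$$

*Proof.* Let
$$v_k=V^{\pi_\beta}+y_k+\frac R{1-\bar\gamma}\ge0,\qquad\tilde r=r+R-(\bar\gamma-\gamma)PV^{\pi_\beta}.$$
Then $0\le\tilde r\le2R\le(1-\bar\gamma)\kappa$ and $v_{-1}\le\kappa$. Eq. (5) becomes
$$v_k+g_k=\tilde r+\bar\gamma Pv_{k-1}.$$
If $v_{k-1}\le\kappa$, the right side lies in $[0,\kappa]$, and averaging under $\pi_{k+1}$ gives $v_k\le\kappa$. By induction, $y_k\le v_k\le\kappa$ and $|g_k|\le\kappa$.

Eq. (9) follows from $\langle\pi_k,e^{\tau^kg_k}\rangle=\langle\pi_{k+1},e^{-\tau^kg_k}\rangle=1$ and the inequality $u^2/3\le e^u-1-u\le u^2$ on $[-1,1]$.

Let $\psi_k=\kappa^2-v_k^2\in[0,\kappa^2]$, which is nonincreasing in $k$. Convexity gives $(v_k+g_k)^2\le\kappa^2-\bar\gamma P\psi_{k-1}$. Expanding the square and using Eq. (9) with $v_k\le1/4$, we obtain
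$$\tfrac12\langle\pi,g_k^2\rangle\le\psi_k-\bar\gamma P_\pi\psi_{k-1}\qquad\text{for }\pi\in\{\pi_k,\pi_{k+1}\}.$$
The right side is at most $(I-\gamma P_\pi)\psi_k$, which proves the resolvent bound. Inserting the same inequality into Eqs. (8) and (9) gives $\delta_k\le2(\psi_k+\psi_{k-1})\le4\kappa^2$ by induction. ∎

#### A.4.2 Variance inequalities

Fix a start state $s_0$. For a function $f$ of states or of state-action pairs, define
$$\mu_\pi f=\mathbb E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t),\qquad\|f\|_\pi^2=\mu_\pi f^2,\qquad[f]_\pi=\|f-\langle\pi,f\rangle\|_\pi\le\|f\|_\pi .$$
Let $\pi'$ satisfy $|\log(\pi'/\pi)|\le1$, and put $\chi=\|\log(\pi'/\pi)\|_\pi$. Since $|\pi'/\pi-1|\le2|\log(\pi'/\pi)|$, Cauchy–Schwarz gives
$$\mu_\pi|\langle\pi'-\pi,f\rangle|\le2\chi[f]_\pi.\tag{10}$$

**Lemma 4.** *Let $f,f',b$ be functions of the state.*

*(a) If $f'=b+\omega P_\pi f$ for a scalar $\omega$, then*
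$$\|f'\|_\pi^2+[\omega Pf]_\pi^2\le(\omega^2/\gamma)\|f\|_\pi^2+2\mu_\pi(bf').$$

*(b) If $f=b+\gamma P_{\pi'}f$ and $|f|\le B$, then*
$$[\gamma Pf]_\pi^2\le2\min\{2B\mu_\pi|b|,\ H\|b\|_\pi^2\}+16B^2\chi^2.$$

*(c) If in (b) also $b\ge0$, then $\big|\sqrt{\mu_\pi b}-\sqrt{\mu_{\pi'}b}\big|\le8\sqrt B\chi$.*

*Proof.* (a) At each state,
$$(f'-b)^2+\mathrm{Var}_\pi(\omega Pf)=\langle\pi,(\omega Pf)^2\rangle\le\omega^2P_\pi f^2 .$$
Use $(f'-b)^2\ge f'^2-2bf'$, apply $\mu_\pi$, and note that $\gamma\mu_\pi P_\pi f^2\le\mu_\pi f^2$.

(b) Apply (a) with $f'=f$, $\omega=\gamma$ and source term $b+\langle\pi'-\pi,\gamma Pf\rangle$. With Eq. (10),
$$[\gamma Pf]_\pi^2\le2\mu_\pi(bf)-\|f\|_\pi^2/H+4B\chi[\gamma Pf]_\pi .$$
The first two terms together are at most the stated minimum. The last is at most $\frac12[\gamma Pf]_\pi^2+8B^2\chi^2$.

(c) Put $u=\sqrt{\mu_\pi b}$, $u'=\sqrt{\mu_{\pi'}b}$, $d=|u-u'|$ and $t=\sqrt B\chi$. We have
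$$u'^2=f(s_0)=u^2+\mu_\pi\langle\pi'-\pi,\gamma Pf\rangle .$$
Eq. (10) and part (b) give $d(u+u')\le4tu+8t^2$. Since $u+u'\ge(u+d)/2$, this excludes $d>8t$. ∎

#### A.4.3 Comparing the critic's lag with the current step

Let $\varepsilon=10^{-4}$ and $j_0=0$. Let $j_{i+1}$ be the largest $K$ with $\kappa\sum_{k=j_i}^K\tau^k\le\varepsilon$, or $\infty$ if there is no largest. *Block $i$* consists of the integers from $j_i$ to $j_{i+1}$.

A finite block satisfies $\kappa\sum_{k=j_i}^{j_{i+1}-1}\tau^k\ge\varepsilon-2\kappa\ge\varepsilon/2$. This has three consequences.

- Every finite block has $j_{i+1}-j_i\ge50H$.
- Every block index satisfies $i\le8L/\varepsilon$.
- If $j_1<\infty$, then $N\ge50$. In that case $\tau^4\ge\gamma$, so $\theta\le\sqrt\gamma$ and $1-\theta\ge1/(2H)$.

We abbreviate the subscript $\pi_k$ to $k$.

**Lemma 5.** *Let $K$ lie in block $i$. Put $j=j_i$, $S=\max_{j\le k\le K}\|g_k\|_K$ and $z_k=y_k-y_{j-1}$. Then:*

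*(a) $S\le2\|g_K\|_K$, and $[\bar\gamma Pz_k]_K\le0.04S$ for $j-1\le k\le K$.*

*(b) $\|\delta_K\|_K\le100\sqrt H\kappa\|g_K\|_K$. If $K=j_{i+1}$, the constant $100$ can be replaced by $20$.*

*(c) If $j_1<\infty$, then $\|y_K\|_K\le5^i\sqrt H\|g_K\|_K$.*

*Proof.* We use induction on $i$. At the start of the block,
$$\|\delta_j\|_j\le20\sqrt H\kappa\|g_j\|_j .$$
For $i>0$ this is part (b) for the previous block. For $i=0$ it follows from $\|\delta_0\|_0^2\le4\kappa^2\mu_0\delta_0\le4\kappa^2\|g_0\|_0^2$.

Below, omitted subscripts are $K$. For $j\le k\le K$ we have $|\log(\pi_k/\pi_K)|\le\varepsilon$ and
$$\chi_k:=\|\log(\pi_k/\pi_K)\|\le S\sum_{l=k}^{K-1}\tau^l\le\tau^{k-j}\varepsilon S/\kappa.\tag{11}$$
Apply Lemma 4(c) with $\pi=\pi_K$ and $\pi'=\pi_j$ to the functions $\langle\pi_j,g_j^2\rangle$, $\delta_j^2$ and $y_{j-1}^2$. By Lemma 3 we may take $B=2\kappa^2$, $16H\kappa^4$ and $H\kappa^2$, respectively. This gives, in turn,
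$$\|g_j\|_j\le2S,\qquad\|\delta_j\|\le41\sqrt H\kappa S,\qquad\|y_{j-1}\|\le\|y_{j-1}\|_j+8\varepsilon\sqrt HS.\tag{12}$$

(a) Let $j\le k\le K$ and $\bar g_k=\langle\pi_K,g_k\rangle$. Eqs. (9)–(11) give
$$\mu|\bar g_k|\le2\chi_kS+2S^2\le3\varepsilon S^2/\kappa .$$
As $|\bar g_k|\le\kappa$, this also gives $\|\bar g_k\|\le0.02S$. By Eq. (5),
$$g_k=g_j+\delta_j+\bar\gamma Pz_{k-1}-z_k.\tag{13}$$
Average under $\pi_K$ and use $z_{k-1}\le z_k$. We obtain $z_k=b+\bar\gamma P_{\pi_K}z_k$ with $b\le\bar g_j-\bar g_k+\delta_j$. Since $0\le z_k\le\kappa$, Lemma 4(a) yields
$$(1-\theta)\|z_k\|^2+[\bar\gamma Pz_k]^2\le12\varepsilon S^2+2\mu(z_k\delta_j).$$
If $j=0$, the last term is at most $4\kappa S^2$ by Eqs. (8) and (9). If $j>0$, it is at most $\frac{1-\theta}2\|z_k\|^2+4H\|\delta_j\|^2$, and $H\|\delta_j\|^2\le\varepsilon S^2$ by Eq. (12). In both cases
$$\tfrac{1-\theta}2\|z_k\|^2+[\bar\gamma Pz_k]^2\le16\varepsilon S^2.\tag{14}$$
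Because $\theta\le1$, we conclude that $[\bar\gamma Pz_k]\le0.04S$. This is trivial for $k=j-1$.

Eq. (13) now gives $[g_k-g_K]\le0.08S$. Hence $\|g_k\|\le[g_k]+\|\bar g_k\|\le\|g_K\|+0.1S$. Maximizing over $k$ proves (a).

(b) For $j<k\le K$, Eq. (8) gives $\delta_k=b+\bar\gamma P_{\pi_K}\delta_{k-1}$ with
$$b=\langle\pi_k,g_{k-1}-g_k\rangle+\langle\pi_k-\pi_K,\bar\gamma P\delta_{k-1}\rangle .$$
By Eqs. (9) and (10), $\mu|b|\le3\tau^{k-1}S^2+2\chi_k[\bar\gamma P\delta_{k-1}]$. Since $0\le\delta_k\le4\kappa^2$,
$$2\mu(b\delta_k)\le24\kappa^2\tau^{k-1}S^2+64\kappa^4\chi_k^2+[\bar\gamma P\delta_{k-1}]^2 .$$
The last term cancels in Lemma 4(a). With Eq. (11) we are left with
$$\|\delta_k\|^2\le\theta\|\delta_{k-1}\|^2+25\kappa^2\tau^{k-1-j}S^2 .$$
As $\theta\tau^2=\gamma$, we have $\min\{\theta,\tau\}\le\gamma^{1/3}$. Therefore
$$\sum_{k=j+1}^K\theta^{K-k}\tau^{k-1-j}\le\frac1{1-\gamma^{1/3}}\le3H .$$
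Unrolling the recursion and using Eq. (12) gives
$$\|\delta_K\|\le\big(41\,\theta^{(K-j)/2}+9\big)\sqrt H\kappa S .$$
Part (a) gives the constant $100$. If $K=j_{i+1}$, then $\theta^{(K-j)/2}\le\gamma^{12H}\le1/41$, which gives the constant $20$.

(c) Here $1-\theta\ge1/(2H)$, so Eq. (14) gives $\|z_K\|\le0.08\sqrt HS$. This settles $i=0$. For $i>0$, use $0\le y_{j-1}\le y_j$, Eq. (12) and the induction hypothesis:
$$\|y_K\|\le\|y_j\|_j+0.1\sqrt HS\le(2\cdot5^{i-1}+0.1)\sqrt HS\le5^i\sqrt H\|g_K\|.\qquad∎$$

#### A.4.4 Proof of Theorem 3

Fix $K$ and keep the notation of Lemma 5. Let $\pi'=\pi_{K+1}$, so that $\chi=\tau^K\|g_K\|$. Define
$$\ell=V^{\pi'}-V^{\pi_\beta}-y_{K-1}/\tau .$$
Eq. (5) gives
$$Q^{\pi'}=g_K+\gamma P\ell+V^{\pi_\beta}+y_K.\tag{15}$$
The Bellman equations imply $V^{\pi'}(s_0)-V^{\pi_K}(s_0)=\mu\langle\pi'-\pi_K,Q^{\pi'}\rangle$. Combining this with Eqs. (9), (10) and (15),
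$$V^{\pi'}(s_0)-V^{\pi_K}(s_0)\ge\tau^K\|g_K\|\Big(\tfrac13\|g_K\|-2[\gamma P\ell]\Big).\tag{16}$$

**Case $j_1=\infty$.** The function $f=V^{\pi'}-V^{\pi_\beta}$ satisfies $|f|\le\kappa$ and $f=b+\gamma P_{\pi'}f$, where
$$b=\langle\pi',A\rangle=\langle\pi'-\pi_0,g_0\rangle .$$
Eqs. (10) and (11) give $\mu|b|\le2(\chi+\chi_0)S\le2\varepsilon S^2/\kappa$. Lemma 4(b) then gives $[\gamma Pf]^2\le9\varepsilon S^2$. By Lemma 5(a),
$$[\gamma P\ell]\le[\gamma Pf]+[\bar\gamma Py_{K-1}]\le0.07S\le0.14\|g_K\| .$$
So the right side of Eq. (16) is nonnegative, and both parts of the theorem hold.

**Case $j_1<\infty$.** Averaging Eq. (15) under $\pi'$ gives $\ell=b+\gamma P_{\pi'}\ell$ with
$$b=\langle\pi',g_K\rangle+\delta_K-\tfrac{1-\tau}\tau\,y_{K-1}.$$
Lemma 3 gives $|\ell|\le2\kappa$ and $\|\langle\pi',g_K\rangle\|\le2\kappa\|g_K\|$. By Lemmas 4(b) and 5(b),
$$[\gamma P\ell]\le\sqrt{2H}\,\|b\|+8\kappa\|g_K\|\le0.001\|g_K\|+\frac{2\|y_K\|}{N\sqrt H}.$$
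Eq. (16) becomes
$$V^{\pi'}(s_0)-V^{\pi_K}(s_0)\ge\tau^K\|g_K\|\Big(0.3\|g_K\|-\frac{4\|y_K\|}{N\sqrt H}\Big).\tag{17}$$

For part 1, the block index satisfies $i\le8L/\varepsilon\le\log(eN)/50$. Together with $N\ge50$, this implies $N\ge20\cdot5^i$. By Lemma 5(c), the right side of Eq. (17) is nonnegative.

For part 2, use $\|y_K\|\le\sqrt H\kappa$ and minimize over $\|g_K\|$. The right side of Eq. (17) is at least $-14\tau^K\kappa^2/N^2$. Sum over $K$ and multiply by $\alpha$ to restore the original units. Since $s_0$ was arbitrary,
$$\mathrm{Drop}\le\frac{14\,\alpha\kappa^2}{(1-\tau)N^2}=\frac{224\,\lambda L^2}{N^2}.\qquad∎$$
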